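# Parallel Explicit MPC on Uniformly Stabilizable Sparse Networks: Θ(log n) Bounded-Gain Iterations in the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how the number of iterations of a parallel explicit model predictive controller must grow with the number $n$ of interconnected linear subsystems. We assume bounded degree, uniformly bounded local data, uniform stabilizability, separable quadratic costs, and local polytopic constraints with a uniform margin around the origin. For every such network, we construct a controller that runs $O(\varepsilon^{-2}\log(n/\varepsilon))$ iterations of small piecewise affine maps per sampling time and needs no invariant set. If $(1+\varepsilon)x_0$ lies in the maximal control invariant set, the closed loop from $x_0$ satisfies all constraints, converges exponentially, and costs no more than optimal control from $(1+\varepsilon)x_0$. We then prove a matching worst-case lower bound in $n$ for iterations of bounded gain, where gain is a nonlinear version of the matrix $\infty$-norm. On certain networks, $\Omega(\log n)$ such iterations are needed merely to satisfy the constraints on a fixed fraction of the maximal set. This holds even with dense linear algebra and unlimited memory.

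## 1 Introduction

Explicit model predictive control (MPC) replaces online optimization by a stored piecewise affine map [5], whose size can grow exponentially with the number of constraints. Jiang, Oravec, Houska, and Kvasnica [12] proposed to store only the maps of small quadratic programs (QPs), and to alternate a fixed number of times between these maps and one large, pre-factorized linear system. They asked whether such a finite code list can come with feasibility, stability, and performance guarantees that are verifiable offline.

For large networks, their analysis leaves two matters open. First, the iteration bound involves a contraction factor that is a maximum over active sets, and its dependence on the network size is unknown. Second, the state constraint set is assumed to be control invariant. This is restrictive, and for general polytopes it is coNP-complete to check [21].

Other distributed MPC schemes use online stopping tests [10], establish that a sufficient iteration number exists [4], or impose locality on the closed loop and iterate to convergence [1]. Without constraints, local feedback is nearly optimal on graphs of moderate growth, regardless of their size [20, 22]. Lower bounds are known for solving linear programs by local communication [9, 13]. They do not apply to the architecture of [12], in which a single linear solve spreads information over the whole network.

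This paper therefore asks how many iterations are needed when global linear algebra is available. Under Assumption 1, which makes the network sparse and uniformly stabilizable, we obtain two results.

- For fixed accuracy, $O(\log n)$ iterations suffice on every graph of bounded degree. The iteration number is given by a formula, and no invariant set, terminal cost, or constraint qualification is required (Theorem 2 and Corollary 1).
- On a particular family of networks, $\Omega(\log n)$ iterations of bounded gain are necessary, even if they contain dense matrices and receive $n^{1/50}$ arbitrarily computed global scalars (Theorem 3).

The algorithm combines exponential potentials [17], the drift-plus-penalty argument [16], multiplier-dependent local regularization similar to that in [19], and design for a prescribed degree of stability [2]. Its analysis controls the largest defect and the relative quadratic cost at the same time, which is what the closed loop requires. The lower bound starts from flows that exist locally but not globally, as in [6, 9]. The new step hides the obstruction among many overlapping copies of a sparse subgraph of the hypercube, so that no fixed dense average can find it.

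Section 2 introduces the problem and Section 3 the controller. Section 4 discusses its implementation and states the lower bound. Section 5 constructs the worst-case network, and Section 6 concludes.

## 2 Linear-Quadratic MPC

We consider the infinite-horizon problem

$$
J(x_0)=\min_{x,u}\ \sum_{k=0}^\infty \ell(x_k,u_k)\quad\text{s.t.}\quad x_{k+1}=Ax_k+Bu_k,\quad x_k\in\mathbb X,\quad u_k\in\mathbb U, \tag{1}
$$

with $\ell(x,u)=\|x\|_2^2+\|u\|_2^2$. The value $J=\infty$ is allowed. Block-diagonal positive definite weights reduce to this form by a change of coordinates in each subsystem. Norms of sequences are taken over all coordinates and times.

### 2.1 Interconnected systems

The subsystems are the $n$ nodes of an undirected graph, and $\mathcal N_i$ consists of node $i$ and its neighbors. The blocks $A_{ij}$ and $B_{ij}$ vanish for $j\notin\mathcal N_i$. The constraint sets are $\mathbb X=\prod_i\mathbb X_i$ and $\mathbb U=\prod_i\mathbb U_i$. We write $\mathbb Y_i=\mathbb X_i\times\mathbb U_i$ and $\mathbb Y=\mathbb X\times\mathbb U$, and $[x]_i$ denotes the state of subsystem $i$.

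**Assumption 1.** There is a constant $M\ge2$ such that

a) $|\mathcal N_i|\le M$, and all entries of $A$ and $B$ lie in $[-M,M]$;

b) each $\mathbb Y_i$ is a polytope of dimension at most $M$ with at most $M$ facets, and $\{\|y\|_\infty\le1\}\subseteq\mathbb Y_i\subseteq\{\|y\|_\infty\le M\}$;

c) some matrix $K$ satisfies

$$
\sum_{k=0}^\infty\left\|\begin{pmatrix}I\\K\end{pmatrix}(A+BK)^k\right\|_p\le M\qquad\text{for }p\in\{2,\infty\}.
$$

The matrix $K$ may be dense and is used only in the proofs. Constants in $O(\cdot)$ may depend on $M$, but not on $n$.

**Remark 1.** Every stabilizable network whose local constraint polytopes contain the origin in their interiors satisfies Assumption 1 for some $M$. The restriction is that $M$ stays bounded as $n$ grows. This holds for the vehicle chain of [12] if every vehicle is actuated, since a nearest-neighbor deadbeat gain then exists. We make no such claim for a chain with a single actuator.

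### 2.2 Recursive feasibility

Let $\mathcal C$ be the maximal control invariant set, that is, the set of states from which the constraints in (1) can be met forever. It is convex and contains a neighborhood of the origin. We never compute it.

**Definition 1.** A map $\mu$ from states to inputs is *safe* on a set $\mathcal D$ if $Ax+B\mu(x)\in\mathcal C$ for all $x\in\mathcal D$.

If a controller satisfies the constraints from every initial state in $\mathcal D$, then its first control move is safe on $\mathcal D$. This includes controllers with memory, started from a fixed memory content.

## 3 Suboptimal real-time MPC

### 3.1 Preliminaries

Fix $\varepsilon\in(0,1]$ and set

$$
\delta=\frac{\varepsilon}{8M^5},\qquad \theta=1+\delta,\qquad \zeta=\frac{\delta}{20M^2},\qquad h=\frac{\zeta}{30M^8},\qquad N=\lceil1/h\rceil. \tag{2}
$$

Write $y_k=(x_k,u_k)$ and $H=(A\ \ B)$. Assumption 1 gives $\|H\|_p\le M^3$ for $p\in\{1,2,\infty\}$.

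The controller plans for the slightly less stable system $x_{k+1}=\theta Hy_k$. We denote by $J_\theta$ the value function (1) of this system. For a plan $y=(y_0,\dots,y_{N-1})$, define the defect

$$
(Gy)_k=\theta Hy_k-x_{k+1},\qquad k=0,\dots,N-1,\qquad x_N:=0 .
$$

A plan splits into blocks $\beta=(k,i)$, one for each stage and subsystem. Given the measurement $x$, put $\mathbb Y_\beta=\{[x]_i\}\times\mathbb U_i$ if $k=0$, and $\mathbb Y_\beta=\mathbb Y_i$ otherwise. Let $\mathcal R_\beta$ be the set of scalar rows of $G$ in which block $\beta$ occurs, and let $G_\beta$ be the corresponding submatrix.

Finally, let $\varphi$ be the piecewise linear interpolant of $e^t-1$ on $[0,\ln(1/h)]$, with equidistant nodes at most $h$ apart. We write $t_+=\max\{t,0\}$, and $\operatorname{sat}$ denotes componentwise clipping to $[-1,1]$.

### 3.2 Algorithm

---

**Algorithm 1.** Parallel explicit MPC with logarithmic multipliers

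**Initialization:** Store $\varphi$ and the Euclidean projections onto the sets $\mathbb X_i$ and $\mathbb U_i$.

**Online:**

1. Measure $x$. Set $q=0$ and $\bar\xi=0$.

2. Repeat $\overline m$ times:

   a) For all blocks $\beta$ in parallel, compute

   $$
   \begin{aligned}
   \sigma_\beta&=\Big(\max_{r\in\mathcal R_\beta}|q_r|-\ln(1/h)\Big)_+,\\
   \tilde\lambda_{\beta,r}&=\varphi\big((q_r-\sigma_\beta)_+\big)-\varphi\big((-q_r-\sigma_\beta)_+\big),\qquad r\in\mathcal R_\beta,\\
   \xi_\beta&=\operatorname*{argmin}_{z\in\mathbb Y_\beta}\ \|z\|_2^2+\tilde\lambda_\beta^\top G_\beta z .
   \end{aligned}
   $$

   b) Set $q\leftarrow q+h\,(G\xi-\zeta\operatorname{sat}(q))$ and $\bar\xi\leftarrow\bar\xi+\xi/\overline m$.

3. Apply the control part of the first stage $\bar\xi_0$, and return to Step 1.

---

A maximum over an empty set is read as zero. The QP in Step 2a) is solved by evaluating a stored projection.

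The register $q_r$ represents a multiplier of magnitude $e^{|q_r|}-1$. A persistent defect in one row can therefore outweigh the cost of the entire network after logarithmically many iterations. The shift $\sigma_\beta$ rescales the multipliers locally, so that these large numbers are never formed.

### 3.3 Convergence properties of Algorithm 1

The following estimate is proven in Appendix A.

**Theorem 1.** *Let Assumption 1 hold, let $J_\theta(x)<\infty$, and let*

$$
\overline m\ \ge\ \frac{2}{h\zeta}\,\ln\frac{6(N+1)M^3n}{\zeta}. \tag{3}
$$

*Then Step 2 returns a plan with $\bar\xi_\beta\in\mathbb Y_\beta$ for all $\beta$, and*

$$
\|G\bar\xi\|_\infty\le2\zeta,\qquad \|\bar\xi\|_2^2+\frac1{4\zeta}\|G\bar\xi\|_2^2\le(1+2\zeta)J_\theta(x). \tag{4}
$$

The right-hand side of (3) is $O(\varepsilon^{-2}\log(n/\varepsilon))$ for $n\ge2$. The first bound in (4) leads to exact constraint satisfaction. The second is a relative bound, which rules out a residual error at the origin.

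### 3.4 Recursive feasibility and exponential stability of Algorithm 1

Our first main result is proven in Appendix B.

**Theorem 2.** *Let Assumption 1 and (3) hold, and let $(1+\varepsilon)x_0\in\mathcal C$. Then the closed loop of Algorithm 1 satisfies $x_t\in\mathbb X$ and $u_t\in\mathbb U$ for all $t\ge0$, and*

$$
\sum_{t=0}^\infty\theta^t\,\ell(x_t,u_t)\ \le\ \min\big\{J((1+\varepsilon)x_0),\ \Gamma\|x_0\|_2^2\big\}, \tag{5}
$$

*where $\Gamma=\Gamma(M,\varepsilon)$ does not depend on $n$. In particular, $\|x_t\|_2^2\le\Gamma\theta^{-t}\|x_0\|_2^2$.*

### 3.5 Performance of Algorithm 1

Away from the boundary of $\mathcal C$, inequality (5) bounds the relative suboptimality.

**Corollary 1.** *Let Assumption 1 and (3) hold. Let $0<\kappa<1$ and $\varepsilon\le\varepsilon_0:=\min\{1,\kappa^{-1/2}-1\}$. Then, for all $x_0\in\kappa\mathcal C$,*

$$
\sum_{t=0}^\infty\ell(x_t,u_t)\le\Big(1+\frac{4\Gamma(M,\varepsilon_0)}{\varepsilon_0}\,\varepsilon\Big)J(x_0).
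$$

**Proof.** Theorem 2 with accuracy $\varepsilon_0$ applies to the state $(1+\varepsilon_0)x_0$. It gives

$$
J((1+\varepsilon_0)x_0)\le4\Gamma(M,\varepsilon_0)\|x_0\|_2^2\le4\Gamma(M,\varepsilon_0)J(x_0).
$$

By convexity, $J((1+\varepsilon)x_0)\le J(x_0)+(\varepsilon/\varepsilon_0)J((1+\varepsilon_0)x_0)$. The claim now follows from (5). ∎

## 4 Implementation with small maps and bounded gain

### 4.1 Run-time and memory

Each stored projection has at most $2^M$ regions and is shared by all stages. Table 1 lists the resulting effort when $\overline m$ is the smallest integer satisfying (3). The table for $\varphi$, which is common to all subsystems, has $O(\varepsilon^{-1}\log(2/\varepsilon))$ entries.

**Table 1.** Effort of Algorithm 1 per subsystem.

| Stored regions | Real registers | Operations and map evaluations per sampling time |
|---|---|---|
| $O(1)$ | $O(\varepsilon^{-1})$ | $O(\varepsilon^{-3}\log(n/\varepsilon))$ |

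Algorithm 1 communicates only between neighbors. One might hope that a global linear solve, as in [12], removes the factor $\log n$. To examine this, we need a model that permits such steps.

### 4.2 Code lists

**Definition 2.** A map $\Phi$ has *gain* at most $L$ if there is a nonnegative matrix $\Lambda$ with row sums at most $L$ such that, componentwise,

$$
|\Phi(w)-\Phi(w')|\le\Lambda\,|w-w'|
$$

for all $w,w'$ in its domain.

The gain of an affine map is the $\infty$-norm of its matrix, which governs overflow and the amplification of rounding errors in fixed-point arithmetic. A parallel bank of explicit maps, each with at most $b$ arguments and $\infty$-norm Lipschitz constant $L'$, has gain at most $bL'$. Gain bounds multiply under composition.

**Definition 3.** A *code list* with $\overline m$ iterations of gain $L$ and $p$ global scalars is a controller of the form

$$
\mu(x)=(\Phi_{\overline m}\circ\dots\circ\Phi_1)(x,s(x)).
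$$

Here $s:\mathbb X\to[0,1]^p$ is arbitrary, the composition is defined on $\mathbb X\times[0,1]^p$, and each $\Phi_j$ has gain at most $L$.

There is no restriction on sparsity, intermediate dimensions, or offline computation. The function $s$ may be discontinuous and is evaluated free of charge. It can supply step sizes, norms, or a rescaling factor such as the one in [12].

Algorithm 1 is a code list with $p=0$ and a gain $L_0(M)$ that is independent of $n$ and $\varepsilon$. Indeed, $\varphi$ has slope at most $1/h$ and projections are nonexpansive. Thus each $\xi_\beta$ is an $O(1/h)$-Lipschitz function of $O(1)$ registers, and Step 2b) multiplies it by $h$ or by $1/\overline m\le h$.

### 4.3 A lower bound on the number of iterations

Our second main result uses the network of Section 5 and is proven in Appendix D.

**Theorem 3.** *There are absolute constants $n_0$ and $c>0$ with the following property. For every $\kappa\in(0,1]$ there is an $M$ such that, for every $n\ge n_0$, some network of $n$ subsystems satisfies Assumption 1, and every map $\mu$ that is safe on $\kappa\mathcal C$ obeys the following bounds.*

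*a) If $\mu(x)=\Phi(x,s(x))$ with $s:\mathbb X\to[0,1]^p$ and $p\le n^{1/50}$, then the gain of $\Phi$ on $\mathbb X\times[0,1]^p$ exceeds $n^{1/50}$. In particular, if $\mu$ is a code list of gain $L>1$ with at most $n^{1/50}$ global scalars, then*

$$
\overline m>\frac{\ln n}{50\ln L}.
$$

*b) The $\infty$-norm Lipschitz constant of $\mu$ on $\kappa\mathcal C$ is at least $c\ln n$.*

*The network has box constraints, a nilpotent matrix $A$, and a block-diagonal matrix $B$.*

Now fix $\varepsilon$, a sufficiently large $M$, and $L\ge\max\{2,L_0(M)\}$. Theorem 2, together with Theorem 3 for $\kappa=1/2$, shows that the worst-case number of iterations of gain $L$ needed for the guarantees of Theorem 2 is $\Theta(\log n)$.

**Remark 2.** Some restriction on an iteration is indispensable, since otherwise the whole feedback law could be called one iteration. Part b) covers a weaker restriction. If $p=0$ and the iterations are arbitrary maps with $\infty$-norm Lipschitz constant $L$, their number must still tend to infinity with $n$.

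## 5 Worst-case example

Let $\nu=\lfloor\log_4n\rfloor$, $d=128\cdot129$, and $\alpha=8d+4$. Both lemmas of this section are proven in Appendix C.

**Lemma 1.** *For $\nu\ge128$, the hypercube $\{0,1\}^\nu$ has a nonempty subgraph $\mathcal H$ of degree at most $d$ with the following property. Every set $S$ of at most $2^{\nu/2}$ vertices of $\mathcal H$ is joined to the rest of $\mathcal H$ by at least $|S|$ edges.*

Related sparse graphs that expand at small scales appear in [3, 15]. Let $\mathcal V$ be the vertex set of $\mathcal H$, and let $\operatorname{dist}$ denote Hamming distance.

**The graph.** The nodes are the pairs $(v,w)\in\{0,1\}^\nu\times\{0,1\}^\nu$, together with $n-4^\nu$ isolated nodes. Two nodes $(v,w)$ and $(v',w')$ are adjacent if $vv'$ is an edge of $\mathcal H$, in direction $l$ say, and $w,w'$ agree outside coordinate $l$. The degree is at most $2d$.

Every array of bits $\omega=(\omega_{l,0},\omega_{l,1})_{l=1}^\nu$ selects an induced copy $U_\omega=\iota_\omega(\mathcal V)$ of $\mathcal H$, where

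$$
\iota_\omega(v)=\big(v,(\omega_{l,v_l})_{l=1}^\nu\big).
$$

If $\omega$ is uniformly random, each coordinate in which $v'$ differs from $v$ contributes a fresh bit. Hence, for every node $j$,

$$
\Pr\big[\iota_\omega(v')=j\ \big|\ \iota_\omega(v)\big]\le2^{-\operatorname{dist}(v,v')}. \tag{6}
$$

**The dynamics.** Node $i$ carries a load $a_i$ and a valve opening $g_i$, collected in $z=(a,g)$. It has one input $u_{ij}$ for each neighbor $j$, and $f_{ij}=u_{ij}-u_{ji}$ is the net flow from $i$ to $j$. The *local outputs* of node $i$ are

$$
a_i-\sum_{j\sim i}f_{ij}\qquad\text{and}\qquad f_{ij}-g_j\quad(j\sim i). \tag{7}
$$

Let the linear map $F(z,u)$ collect all local outputs. The state is $x=(z,z',u',o)$, with

$$
z^+=0,\qquad z'^+=z,\qquad u'^+=u,\qquad o^+=F(z',u').
$$

All states and inputs are constrained to have absolute value at most $4d\alpha/\kappa$, and in addition $o\le1$ componentwise. Since $A^3=0$, Assumption 1 holds with $K=0$ and a constant $M$ that depends only on $\kappa$. At a state $(z,0,0,0)$, a safe input must satisfy $F(z,u)\le1$, because otherwise a constraint is violated at time 2.

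**The test states.** For $a\in[-d\alpha,\alpha]^{\mathcal V}$, let $x(\omega,a)$ be the state in which node $\iota_\omega(v)$ has load $a_v$ and valve opening $\alpha$, and all other coordinates vanish. The fully loaded state is $x^\omega=x(\omega,\alpha\mathbf 1)\in\mathbb X$.

**Lemma 2.**

*a) If at most $2^{\nu/2}$ entries of $a$ differ from $-d\alpha$, then $x(\omega,a)\in\kappa\mathcal C$.*

*b) At the state $x^\omega$, for every input $u$, at least $|\mathcal V|/(2d+1)$ nodes of $U_\omega$ have a local output greater than $2$.*

A safe controller must therefore react to loads far away in the active copy. By (6), a node cannot tell in advance where those loads will be, so it has to be sensitive to many candidate locations at once.

## 6 Conclusions

On sparse, uniformly stabilizable networks, $O(\log n)$ iterations of small explicit maps give exact constraint satisfaction, exponential stability, a nearly maximal domain, and nearly optimal cost, for any fixed accuracy. In the worst case, dense linear algebra of bounded gain cannot improve this order.

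The lower bound concerns one family of graphs and says nothing about chains or grids. We do not claim that the dependence on $\varepsilon$ is optimal. The constants in (2) were chosen to keep the proofs short and are too conservative for tuning.

## A Proof of Theorem 1

The inclusions $\bar\xi_\beta\in\mathbb Y_\beta$ follow from convexity. We will use that the absolute row and column sums of $G$ are at most $2M^3$, and that each row belongs to at most $M+1$ of the sets $\mathcal R_\beta$.

### A.1 A reference plan and a potential

Let $(y_k)$ be an optimal trajectory for $J_\theta(x)$, which exists by compactness of $\mathbb Y$. Put $V=\sum_{k=0}^N\|y_k\|_2^2$. Then

$$
V\le J_\theta(x)\qquad\text{and}\qquad V\le\bar V:=(N+1)M^3n .
$$

The plan $y^\star_k=(1-k/N)y_k$ satisfies

$$
y^\star_\beta\in\mathbb Y_\beta,\qquad \|y^\star\|_2^2\le V,\qquad Gy^\star=N^{-1}(x_1,\dots,x_N). \tag{8}
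$$

Define

$$
\Psi(q)=\sum_r\big(e^{|q_r|}-1-|q_r|\big),\qquad \lambda=\nabla\Psi(q),\qquad D_r=\lambda_r\operatorname{sat}(q_r),\qquad D=\sum_rD_r .
$$

Thus $\lambda_r=\operatorname{sign}(q_r)(e^{|q_r|}-1)$. If $|q_r|\ge1$, then $|\lambda_r|=D_r$. Otherwise $|q_r|\le|\lambda_r|\le2|q_r|$, and so $\lambda_r^2\le2D_r$. Treating these two cases separately gives, for every vector $t$,

$$
\operatorname{sat}(q_r)^2\le D_r,\qquad e^{|q_r|}\le3+D_r,\qquad \sum_r|\lambda_rt_r|\le\max\{1,\|t\|_\infty\}\,D+\tfrac12\|t\|_2^2. \tag{9}
$$

### A.2 One iteration

The slope of $\varphi$ is within a factor $e^{\pm h}$ of $e^t$. Hence $|\varphi(t)-(e^t-1)|\le2h(e^t-1)$. Since

$$
e^{\sigma}\big(e^{(|q_r|-\sigma)_+}-1\big)=\big(|\lambda_r|-(e^\sigma-1)\big)_+
$$

for all $\sigma\ge0$, we obtain

$$
|e^{\sigma_\beta}\tilde\lambda_{\beta,r}-\lambda_r|\le(e^{\sigma_\beta}-1)+2h|\lambda_r|. \tag{10}
$$

If $\sigma_\beta>0$ and row $r$ attains the maximum in its definition, then $|q_r|\ge1$ and $e^{\sigma_\beta}-1=he^{|q_r|}-1\le hD_r$. Therefore

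$$
\sum_\beta(e^{\sigma_\beta}-1)\le2MhD. \tag{11}
$$

Put $\Delta=\xi-y^\star$ and $Z=D+\|\xi\|_2^2+V$. Optimality of $\xi_\beta$ gives

$$
e^{\sigma_\beta}\big(\|\xi_\beta\|_2^2-\|y_\beta^\star\|_2^2+\tilde\lambda_\beta^\top G_\beta\Delta_\beta\big)\le0 .
$$

Sum over $\beta$ and use (10). With $t=|G|\,|\Delta|$, where absolute values are taken entrywise, we find

$$
\|\xi\|_2^2-\|y^\star\|_2^2+\lambda^\top G\Delta\le\sum_\beta(e^{\sigma_\beta}-1)\big(\|y^\star_\beta\|_2^2+\|G_\beta\Delta_\beta\|_1\big)+2h\sum_r|\lambda_r|t_r .
$$

We have $\|y^\star_\beta\|_2^2+\|G_\beta\Delta_\beta\|_1\le M^3+4M^5$, so by (11) the first term on the right is at most $10M^6hZ$. Moreover, $\|t\|_\infty\le4M^4$ and $\|t\|_2^2\le8M^6(\|\xi\|_2^2+V)$, so by (9) the second term is at most $8M^6hZ$. Finally, (8) and (9) give $\lambda^\top Gy^\star\le MhZ$. Since $M\ge2$,

$$
\|\xi\|_2^2+\lambda^\top G\xi\le V+5M^8hZ. \tag{12}
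$$

The update direction $v=G\xi-\zeta\operatorname{sat}(q)$ satisfies $\|v\|_\infty\le3M^4\le1/(2h)$ and $\|v\|_2^2\le8M^6\|\xi\|_2^2+2D$. Taylor's formula and (9) yield

$$
\frac{\Psi(q+hv)-\Psi(q)}h\le\lambda^\top v+h\sum_re^{|q_r|}v_r^2\le\lambda^\top G\xi-\zeta D+10M^8hZ .
$$

Adding (12) and using $15M^8h=\zeta/2$, we arrive at

$$
\frac{\Psi(q+hv)-\Psi(q)}h+\Big(1-\frac\zeta2\Big)\|\xi\|_2^2+\frac\zeta2D\le\Big(1+\frac\zeta2\Big)V. \tag{13}
$$

### A.3 Averaging

Let $\tau=h\overline m$, let $q$ now denote the final iterate, and let $\bar w$ be the average of the vectors $\operatorname{sat}(q)$ used in Step 2b). Summing the updates gives

$$
G\bar\xi=q/\tau+\zeta\bar w. \tag{14}
$$

Averaging (13), and using (9) and Jensen's inequality, gives

$$
\frac{\Psi(q)}\tau+\frac\zeta2\|\bar w\|_2^2+\Big(1-\frac\zeta2\Big)\|\bar\xi\|_2^2\le\Big(1+\frac\zeta2\Big)V. \tag{15}
$$

Since $\Psi(q)\ge\|q\|_2^2/2$ and $\zeta\tau\ge1$, equation (14) implies

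$$
\|G\bar\xi\|_2^2\le4\zeta\Big(\frac{\Psi(q)}\tau+\frac\zeta2\|\bar w\|_2^2\Big).
$$

Together with (15) and $(1+\zeta/2)/(1-\zeta/2)\le1+2\zeta$, this proves the second bound in (4).

For the first bound, the inequality $e^t\ge2t$ and (15) give $e^{|q_r|}\le2+2\Psi(q)\le6\tau\bar V$. By (3),

$$
\|q\|_\infty\le\ln(6\bar V/\zeta)+\ln(\zeta\tau)\le\frac{\zeta\tau}2+\frac{\zeta\tau}2 .
$$

Equation (14) now yields $\|G\bar\xi\|_\infty\le2\zeta$. ∎

## B Proof of Theorem 2

We adapt the usual shifting argument of MPC [18] to plans with defects. The following lemma removes these defects.

**Lemma 3.** *Let $y_k=(x_k,u_k)\in\mathbb Y$, $k\ge0$, be square summable. Given a state $x$, put $e_0=x-x_0$ and $e_{k+1}=\theta Hy_k-x_{k+1}$. Then, for every $\gamma\ge1+2M\|e\|_\infty$,*

$$
\gamma^2J_\theta(x/\gamma)\le\big(\|y\|_2+2M\|e\|_2\big)^2 .
$$

**Proof.** Let $\mathcal L$ be convolution with the matrix sequence in Assumption 1c), and let $\mathcal S$ be the unit delay. In both $\ell^2$ and $\ell^\infty$, we have $\|\mathcal L\|\le M$ and $\|\delta\mathcal L\mathcal SH\|\le\delta M^4\le1/2$. The Neumann series therefore solves $v=\mathcal L(e+\delta\mathcal SHv)$ with $\|v\|_p\le2M\|e\|_p$ for $p\in\{2,\infty\}$.

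The state part $v^x$ of $v$ obeys $v^x_0=e_0$ and $v^x_{k+1}=\theta Hv_k+e_{k+1}$. Thus $y+v$ is a trajectory of the $\theta$-system starting at $x$. Since $\mathbb Y$ is convex and contains the unit cube, $(y_k+v_k)/\gamma\in\mathbb Y$. The cost of this scaled trajectory gives the claim. ∎

### B.1 Descent

Let $J_\theta(x)<\infty$ and let $u$ be the control returned by Algorithm 1. Then $\bar\xi_0=(x,u)\in\mathbb Y$ and $x^+=H\bar\xi_0$.

Apply Lemma 3 to the sequence $(\bar\xi_1,\dots,\bar\xi_{N-1},0,\dots)$ and the state $\theta x^+$. The defect is $G\bar\xi$, followed by zeros. By (4), we may take $\gamma=\theta\ge1+4M\zeta$. The Cauchy–Schwarz inequality and (4) give

$$
\theta^2J_\theta(x^+)\le(1+16M^2\zeta)\Big(\|\bar\xi\|_2^2-\ell(x,u)+\frac{\|G\bar\xi\|_2^2}{4\zeta}\Big)\le\theta J_\theta(x)-\ell(x,u),
$$

where we used $(1+16M^2\zeta)(1+2\zeta)\le\theta$.

Hence, if $J_\theta(x_0)$ is finite, then $J_\theta$ stays finite along the closed loop and the constraints hold at all times. Multiplying by $\theta^t$ and telescoping yields

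$$
\sum_{t=0}^\infty\theta^t\ell(x_t,u_t)\le\theta J_\theta(x_0). \tag{16}
$$

### B.2 Bounds at the initial state

Put $x'=(1+\varepsilon)x_0\in\mathcal C$.

If $J(x')<\infty$, apply Lemma 3 to an optimal trajectory $y$ of (1) from $x'$. Its defects satisfy $\|e\|_\infty\le\delta M$ and $\|e\|_2\le\delta\|y\|_2$. With $\gamma=1+\varepsilon$, we obtain

$$
\theta J_\theta(x_0)\le\frac{\theta(1+2M\delta)^2}{(1+\varepsilon)^2}\,J(x')\le J(x').
$$

For the second bound in (5), take any admissible trajectory $y$ from $x'$, possibly of infinite cost. Let $S=\{i:\|[x']_i\|_\infty>\delta\}$, and let $\rho_i\in[0,\infty]$ be the graph distance from $i$ to $S$. Define

$$
\chi_{k,i}=\big(1-\delta(k+\rho_i)\big)_+,\qquad [\hat y_k]_i=\chi_{k,i}[y_k]_i\in\mathbb Y_i .
$$

The defects of $\hat y$ with respect to $x'$ satisfy $\|e_0\|_\infty\le\delta$ and

$$
[e_{k+1}]_i=\sum_{j\in\mathcal N_i}(\theta\chi_{k,j}-\chi_{k+1,i})H_{ij}[y_k]_j .
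$$

Each scalar factor has absolute value at most $3\delta$. Hence $\|e\|_\infty\le3\delta M^4$, and $\gamma=1+\varepsilon$ is again allowed in Lemma 3.

At most $|S|M^{1/\delta}(1+1/\delta)$ blocks of $\hat y$ are nonzero, and $|S|\le\|x'\|_2^2/\delta^2$. Moreover, $\|e\|_2\le\|x'\|_2+2M^3\|\hat y\|_2$. Lemma 3 therefore gives $\theta J_\theta(x_0)\le\Gamma\|x_0\|_2^2$, with $\Gamma$ depending only on $M$ and $\varepsilon$. In particular, $J_\theta(x_0)$ is finite, and (16) proves the theorem. ∎

## C Proofs of Lemmas 1 and 2

### C.1 Proof of Lemma 1

We use tree counting, as is common in percolation [8], followed by a peeling argument as in [7].

Open each edge of the hypercube independently with probability $128/\nu$. Call a nonempty vertex set $S$ *bad* if it is connected by open edges, has size at most $2^{\nu/2}$, and has fewer than $32|S|$ open boundary edges.

By the edge-isoperimetric inequality [11], a set of $l$ vertices has at least $l(\nu-\log_2l)$ boundary edges. For $l\le2^{\nu/2}$, the expected number of open boundary edges is thus at least $64l$. A binomial variable with mean $b$ falls below $b/2$ with probability at most $e^{-b/8}$ [14]. So fewer than $32l$ boundary edges are open with probability at most $e^{-8l}$.

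A depth-first encoding shows that a given vertex lies in at most $(4\nu)^{l-1}$ trees with $l$ vertices. The edges of a tree are disjoint from the boundary edges of its vertex set. Therefore a given vertex lies in a bad set with probability at most

$$
\sum_{l\ge1}512^{\,l-1}e^{-8l}<\tfrac12 .
$$

Let $X$ count the vertices that lie in no bad set. Let $Y$ count the open edges with an endpoint of open degree greater than $d$. The second moment of the open degree is at most $128^2+128=d$, so $\mathbb EY\le2^\nu$. Since $\mathbb EX\ge2^{\nu-1}$, we can fix an outcome with $16X-Y>2^\nu$.

Consider any partition of the hypercube into sets of size at most $2^{\nu/2}$. Splitting the parts into their open components cuts no further open edge. The components that are not bad contain at least $X$ vertices in total, so the partition cuts at least $16X$ open edges.

Now keep only the open edges not counted by $Y$. The resulting graph has degree at most $d$, and every partition as above cuts more than $2^\nu$ of its edges.

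Suppose that no nonempty induced subgraph of this graph had the property of the lemma. We could then repeatedly remove a nonempty set $S$ of size at most $2^{\nu/2}$ that has fewer than $|S|$ edges to the remaining vertices. This would produce a partition that cuts fewer than $2^\nu$ edges, a contradiction. ∎

### C.2 Proof of Lemma 2

a) Let $S=\{v:a_v\ne-d\alpha\}$. Every subset $S'\subseteq S$ has at least $|S'|$ boundary edges in $\mathcal H$. By the max-flow min-cut theorem, there is an antisymmetric flow $f$ on the edges of $\mathcal H$ with $|f|\le\alpha$ and net outflow $\alpha$ at each vertex of $S$.

Transfer $f$ to $U_\omega$, extend it by zero, and set $u=f/2$. All local outputs (7) then lie in $[-2d\alpha,0]$. Consequently, the input sequence $u/\kappa,0,0,\dots$ steers $x(\omega,a)/\kappa$ admissibly to the origin in three steps.

b) Let $T\subseteq U_\omega$ be the set of nodes with a local output greater than $2$, and let $W=U_\omega\setminus T$. At each $i\in W$, the net outflow is at least $\alpha-2$, and $f_{ij}\le2+g_j$ for all neighbors $j$. Flows inside $W$ cancel, so

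$$
(\alpha-2)|W|\le\sum_{i\in W}\ \sum_{j\sim i,\ j\notin W}f_{ij}\le4d|W|+\alpha d|T| .
$$

Since $\alpha-2-4d=\alpha/2$, we get $|W|\le2d|T|$, which is the claim. ∎

## D Proof of Theorem 3

Let $\mathcal B_v=\{v'\in\mathcal V:\operatorname{dist}(v,v')\le\nu/20\}$. The binary entropy of $1/20$ is less than $0.3$, so $|\mathcal B_v|\le2^{0.3\nu}$. Below, "for large $\nu$" always refers to an absolute threshold.

### D.1 Proof of part a)

Suppose that $\Phi$ has gain at most $\bar L=n^{1/50}\le2\cdot2^{\nu/25}$, and that $p\le\bar L$.

**Choosing the copy.** The local outputs of node $i$ involve at most $4d$ input coordinates, with coefficients of absolute value at most one. Add the corresponding rows of the matrix $\Lambda$ from Definition 2, and let $\Lambda'_{ij}$ be the entry of this sum in the column of the load $a_j$. Then $\sum_j\Lambda'_{ij}\le4d\bar L$. Define the influence of distant loads on $v$ as

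$$
I_v(\omega)=\sum_{v'\in\mathcal V\setminus\mathcal B_v}\Lambda'_{\iota_\omega(v),\,\iota_\omega(v')} .
$$

A node $j$ can equal $\iota_\omega(v')$ for only one $v'$, namely its first component. Conditioning on $\iota_\omega(v)$ and using (6), we find

$$
\mathbb E\,I_v\le4d\bar L\,2^{-\nu/20}\le8d\,2^{-\nu/100}.
$$

Fix an $\omega$ for which the average of $I_v$ over $v\in\mathcal V$ obeys the same bound. Call $v$ *quiet* if $(d+1)\alpha I_v\le1/2$. By Markov's inequality, for large $\nu$ all but a fraction $\pi_0=1/(4d+2)$ of the vertices are quiet.

**Handling the global scalars.** Choose a grid $\Sigma\subset[0,1]^p$ of at most $\lceil8d\bar L\rceil^p$ points such that every point of $[0,1]^p$ lies within $1/(8d\bar L)$ of $\Sigma$ in the $\infty$-norm.

For $s'\in\Sigma$, let $T_{s'}$ be the set of quiet vertices $v$ such that node $\iota_\omega(v)$ has a local output greater than $2$ at the state $x^\omega$ under the input $\Phi(x^\omega,s')$. By Lemma 2b), $|T_{s'}|\ge\pi_0|\mathcal V|$.

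Draw $b=\lfloor\pi_0^{-1}\ln|\Sigma|\rfloor+1$ vertices independently and uniformly. They miss some $T_{s'}$ with probability at most $|\Sigma|e^{-\pi_0b}<1$. Hence some set $P$ of at most $b=O(\nu2^{\nu/25})$ vertices meets every $T_{s'}$.

**A state at which the controller fails.** Put $S=\bigcup_{v\in P}\mathcal B_v$. For large $\nu$, we have $|S|\le b\,2^{0.3\nu}\le2^{\nu/2}$. Let $x=x(\omega,a)$, where $a=\alpha$ on $S$ and $a=-d\alpha$ elsewhere. By Lemma 2a), $x\in\kappa\mathcal C$.

Choose $s'\in\Sigma$ nearest to $s(x)$, choose $v\in P\cap T_{s'}$, and put $i=\iota_\omega(v)$. The states $x$ and $x^\omega$ differ only in loads at nodes $\iota_\omega(v')$ with $v'\notin\mathcal B_v$, and there by at most $(d+1)\alpha$. In particular, they agree in $a_i$ and in all valve openings.

Consequently, replacing the pair $(x^\omega,\Phi(x^\omega,s'))$ by $(x,\Phi(x,s(x)))$ changes each local output of node $i$ by at most

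$$
(d+1)\alpha I_v+\frac{4d\bar L}{8d\bar L}\le1 .
$$

One of these outputs exceeded $2$, so it still exceeds $1$. Thus $\mu$ is not safe at $x\in\kappa\mathcal C$, a contradiction.

For a code list, the composed map has gain at most $L^{\overline m}$. Hence $L^{\overline m}>n^{1/50}$. ∎

### D.2 Proof of part b)

Let $\mu$ have Lipschitz constant $L'$ on $\kappa\mathcal C$, and fix any $\omega$. For $v\in\mathcal V$, let $x^v=x(\omega,a^v)$, where

$$
a^v_{v'}=\alpha-(d+1)\alpha\min\{1,\ 20\operatorname{dist}(v,v')/\nu\}.
$$

Lemma 2a) gives $x^v\in\kappa\mathcal C$. For adjacent vertices $v$ and $v'$, we have $\|x^v-x^{v'}\|_\infty\le20(d+1)\alpha/\nu$.

Assemble an input $u$ as follows. For each node $i=\iota_\omega(v)$, copy from $\mu(x^v)$ all coordinates $u_{ij}$, as well as the coordinates $u_{ji}$ with $j\notin U_\omega$. Set the remaining coordinates to zero.

Since $\mu$ is safe, the local outputs of node $i=\iota_\omega(v)$ at $(x^v,\mu(x^v))$ are at most $1$. They differ from its local outputs at $(x^\omega,u)$ only through the at most $d$ coordinates $u_{ji}$ with $j\in U_\omega$. Therefore every local output of every node of $U_\omega$ at $(x^\omega,u)$ is at most

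$$
1+\frac{20\,d(d+1)\alpha L'}{\nu}.
$$

By Lemma 2b), this number exceeds $2$. It follows that $L'>\nu/(20d(d+1)\alpha)\ge c\ln n$ for an absolute constant $c>0$. ∎
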